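\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,booktabs,cite}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\res}{\operatorname{res}}
\newcommand{\dist}{\operatorname{dist}}

\begin{document}

\title{NSDBO: Nested Snapshots Nearly Attain Every Resource Trade-off in Decentralized Bilevel Optimization over Undirected Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Snapshot methods for decentralized bilevel optimization let agents skip derivative evaluations. We determine how much can be skipped, and at what cost in time and communication, up to a factor $O(\log^2 n)$ for $n$ agents. We assume exact derivatives, smooth local functions and a strongly convex average lower level, with fixed regularity constants. The network may be any finite menu of rounds with two-way links, each round consuming prescribed amounts of finitely many resources. We give one variational condition on the resource budget. Up to a constant, it is necessary for every randomized algorithm that works in all dimensions with a bounded number of rounds. Up to $O(\log^2 n)$, it is sufficient in expectation for a single-loop nested-snapshot algorithm, NSDBO, whose schedule is designed offline. At high accuracy and up to logarithms, the condition says that a budget $b/\varepsilon$ buys an $\varepsilon$-stationary point exactly when, for every $\delta$, a budget $b/\delta$ buys a linear estimate of the mean of $n$ bounded vectors with error $\delta$. As consequences, each agent of a square grid needs to be awake only $\tilde\Theta(1/(\sqrt n\,\varepsilon))$ times as $\varepsilon\to0$, and on a pyramid network no algorithm can minimize both time and wake-ups.
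\end{abstract}

\section{Introduction}

\IEEEPARstart{A}{gents} that learn over a network spend several things at once: derivative evaluations, messages, battery and time. These costs differ between agents, and saving one may increase another. They are especially high in hyperparameter tuning and meta-learning, where a local update involves second derivatives. Such tasks lead to the decentralized bilevel optimization (DBO) problem
\begin{align}\label{DBO}
\min_{x\in\R^d}\ &\Phi(x):=F(x,y^*(x)), &F&=\frac1n\sum_{i=1}^nF_i,\nonumber\\
&y^*(x)=\arg\min_{y\in\R^q}f(x,y), &f&=\frac1n\sum_{i=1}^nf_i,
\end{align}
in which only agent $i$ can evaluate $F_i$ and $f_i$.

Yin, Dong, Ma, Wang and Yang \cite{source} proposed S$^3$LDBO, in which a shared coin decides whether the agents evaluate their derivatives or reuse a snapshot. They proved an $O(1/K)$ rate after $K$ iterations. Their admissible stepsizes shrink with the probability of evaluating, and every agent still communicates in every iteration. This leaves open the question behind the snapshot mechanism:

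\begin{quote}
\emph{Given a budget for each resource of each agent, can \eqref{DBO} be solved within all these budgets at once?}
\end{quote}

We answer it up to a factor $O(\log^2n)$, for all undirected networks and additive resources, by reducing it to a question about estimating a single mean.

\subsection{Related work}

\paragraph{Bilevel optimization}
Hypergradient methods were analyzed in \cite{ghadimi}. The single-loop directions that we use are those of SOBA \cite{soba}. DBO was introduced in \cite{dbo}, and SOBA was decentralized in \cite{sldbo}. S$^3$LDBO combines the latter with the snapshot gradient tracking of \cite{ssgt}. On one machine, variance reduction solves finite-sum bilevel problems with $\tilde O(n+\sqrt n/\varepsilon)$ component evaluations \cite{srba,sicbo}. The dependence on the lower-level condition number is a separate question \cite{kappa}, which we do not address.

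\paragraph{Complexity of decentralized optimization}
Existing optimality results fix a particular cost model. Gossip rounds and local evaluations are bounded in terms of the spectral gap or the diameter in \cite{scaman,ludesa,luo}. The steps of a random-walk token are bounded in terms of the hitting time in \cite{even}. Running time with stochastic gradients and given link delays or bandwidths is studied in \cite{tyurin1,tyurin2}. We know of no earlier characterization that holds for arbitrary additive costs and arbitrary simultaneous budgets.

\paragraph{Techniques}
The closest lower bound is that of Peng, Tang and Jia \cite{peng}, who proved $\Omega(n+\sqrt n/\varepsilon)$ for individually smooth finite sums. They hide each direction of a gated chain in the average of weakly biased sign vectors. We keep that architecture, which descends from \cite{carmon}, and replace the sign vectors by an arbitrary family of vectors chosen against the network. We follow the flow of information as in \cite{woodworth}. Our estimator is a form of nested variance reduction \cite{spider,snvrg}, arranged dyadically as in \cite{asi}. The main new step is a duality between the two sides: if no family of vectors yields a hard chain, then the sampling schemes that the estimator needs exist and are cheap.

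\subsection{Main results}

All results are under Assumptions \ref{A1} and \ref{A2}, and budgets are met in expectation.

\begin{itemize}
\item We define a network index $\Gamma_K$ and, from it, a convex set of admissible budgets. For every positive admissible budget, our algorithm NSDBO has error $O(1/K)$ and exceeds the budget by at most a factor $O(\log^2n)$ (Theorem \ref{upper}). Its stepsizes do not depend on the network, and it needs no bound on gradient heterogeneity.

\item Up to a universal constant, admissibility is necessary for all randomized algorithms that work in every dimension with a bounded number of rounds (Theorem \ref{lower}). This holds even with messages of unlimited size and a scheduler that knows the instance.

\item At high accuracy, admissibility is equivalent, up to $O(\log n)$, to a bound on the cost of linear mean estimation (Theorem \ref{mean}).

\item We compute the joint requirements in rounds and wake-ups for lines, rings, grids and complete graphs. On pyramid graphs we find a hyperbolic trade-off between the two (Section \ref{examples}).
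\end{itemize}

For bilevel problems the bounds match in their dependence on the network and on $\varepsilon$, up to logarithms in $n$. They do not match in the regularity constants. For single-level problems they also match in the smoothness constant.

\subsection{Organization}

Section \ref{prelim} sets up the model. Section \ref{algo} presents NSDBO and the three theorems. Section \ref{examples} applies them to specific networks, and Section \ref{conclusion} lists open questions. The proofs are in the Appendix.

\section{Preliminaries}\label{prelim}

Throughout, $n\ge2$, $[n]=\{1,\dots,n\}$ and $J=\lceil\log_2n\rceil$. Inequalities between vectors are entrywise. The letter $C$ denotes a universal constant that may change between occurrences. Subscripts $1$ and $2$ on derivatives refer to $x$ and $y$. Our regularity conditions are those of \cite{source}.

\begin{assumption}\label{A1}
There are positive constants $\sigma\le L_{f,1}$, $L_{f,2}$, $L_{F,0}$ and $L_{F,1}$ with the following properties.
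\begin{enumerate}
\item The average $f(x,\cdot)$ is $\sigma$-strongly convex for every $x$.
\item Each $\nabla F_i$ is $L_{F,1}$-Lipschitz, and $\|\nabla_2F(x,y^*(x))\|\le L_{F,0}$ for every $x$.
\item Each $f_i$ is twice differentiable, $\nabla f_i$ is $L_{f,1}$-Lipschitz, and $\nabla^2_{12}f_i$ and $\nabla^2_{22}f_i$ are $L_{f,2}$-Lipschitz.
\end{enumerate}
\end{assumption}

Let $v^*(x)=[\nabla^2_{22}f(x,y^*(x))]^{-1}\nabla_2F(x,y^*(x))$, so that $\|v^*(x)\|\le r_v:=L_{F,0}/\sigma$. Let $\mathcal F(\Delta)$ be the class of problems, of all dimensions, that satisfy Assumption \ref{A1} and
\[
\Phi(0)-\inf\Phi+\|y^*(0)\|^2+\|v^*(0)\|^2\le\Delta .
\]

A \emph{round} is a triple $(A,E,c)$. First, each agent in $A\subseteq[n]$ may evaluate its functions at one point. Then the two agents of each unordered pair in $E$ may exchange messages, all simultaneously. The vector $c\in\R^m_+$ lists the amounts of $m$ resources that the round consumes.

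A \emph{plan} $P$ is a finite sequence of rounds, and $c(P)$ is its total consumption. A \emph{route} in $P$ is a walk whose links belong to strictly increasing rounds; the empty walk is allowed. The plan \emph{collects} $S\subseteq[n]$ \emph{at} agent $o$ if each $i\in S$ may evaluate in some round and has a route to $o$ that starts in that round or later.

\begin{assumption}[Network]\label{A2}
Rounds are chosen, in any order and with repetition, from a fixed finite menu. Some plan $P_{\rm all}$ collects $[n]$ at some agent.
\end{assumption}

Gossip on a graph is a menu with a single round. Larger menus can express per-link message counts, per-agent evaluation counts and batteries, link latencies, interference constraints, and all-reduce operations within prescribed groups. A machine with several samples is a group of agents joined by rounds that cost nothing and allow no evaluation.

\begin{definition}[Algorithms]\label{algdef}
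All agents share a random seed. An algorithm selects a \emph{schedule}, consisting of a plan and an output agent, as any measurable function of the seed and the instance. The length of the plan is bounded by an arbitrary number that does not depend on the seed, the instance or its dimension. An evaluation by agent $i$ returns $F_i,\nabla F_i,f_i,\nabla f_i,\nabla^2f_i$ at the query point. Each query, each message and the output $\hat x$ is a measurable function of the seed, the schedule, and the replies and messages that the acting agent has received.

The algorithm \emph{reaches accuracy $\varepsilon$ within budget $N\in\R^m_+$} if, on every instance of $\mathcal F(\Delta)$, it has $\E\|\nabla\Phi(\hat x)\|^2\le\varepsilon$ and expected consumption at most $N$.
\end{definition}

Since the schedule may depend on the instance, event-triggered methods and signalling by silence are covered. The criterion in \cite{source} adds consensus errors to the squared hypergradient at the average iterate. Because $\nabla\Phi$ is Lipschitz, it implies our criterion at a uniformly random agent, up to a constant factor in $\varepsilon$.

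We now define the quantity that governs the problem. A \emph{frame} is a family $a=(a_1,\dots,a_n)$ of vectors of norm at most $1$ in a Euclidean space. Write $\bar a=\frac1n\sum_ia_i$, and let $\res_a(S)$ be the distance from $\bar a$ to $\operatorname{span}\{a_i:i\in S\}$. A set $S$ \emph{captures} $a$ if
\[
\res_a(S)\le\|\bar a\|/2 .
\]
This is an approximate form of acceptance by a span program \cite{span}.

\begin{definition}[Network index]
For a price vector $\theta\in\R^m_+$, let $Q_\theta(a)$ be the least price $\ip{\theta}{c(P)}$ of a plan that collects, at one agent, a set capturing $a$. For $K\ge1$, put
\begin{align*}
\Gamma_K(\theta)&=\sup_a\,(1+K\|\bar a\|)\,Q_\theta(a),\\
\Gamma(\theta)&=\sup_a\,\|\bar a\|\,Q_\theta(a).
\end{align*}
A budget $N$ is \emph{$K$-admissible} if $\ip{\theta}{N}\ge\Gamma_K(\theta)$ for all $\theta\ge0$. A vector $b$ is a \emph{rate vector} if $\ip{\theta}{b}\ge\Gamma(\theta)$ for all $\theta\ge0$.
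\end{definition}

Least prices are attained because the menu is finite. Two facts are immediate. If $N$ is $K$-admissible, then $N/K$ is a rate vector. If $b$ is a rate vector, then $Kb+c(P_{\rm all})$ is $K$-admissible. Rate vectors therefore describe the high-accuracy limit.

\begin{definition}[Surveys]
A \emph{$\delta$-survey} is a random triple $(P,o,\omega)$ such that $P$ collects the support of $\omega\in\R^n$ at $o$ and
\[
\E\Big\|\sum_i\omega_ia_i-\bar a\Big\|^2\le\delta^2\quad\text{for every frame }a .
\]
\end{definition}

A survey may be biased, and its weights may be negative.

\section{The NSDBO Algorithm}\label{algo}

\subsection{Algorithm development}

Write $w=(x,u)$ and $u=(y,v)$, with $\|v\|\le r_v$. Following \cite{soba,sldbo}, agent $i$ has the direction
\[
d_i(w)=\begin{pmatrix}
\nabla_1F_i(x,y)-\nabla^2_{12}f_i(x,y)v\\
\nabla_2f_i(x,y)\\
\nabla^2_{22}f_i(x,y)v-\nabla_2F_i(x,y)
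\end{pmatrix}.
\]
Let $\bar d=\frac1n\sum_id_i$. Given an estimate $g=(g_x,g_u)$ of $\bar d(w)$, we take the step
\begin{equation}\label{step}
x^+=x-\alpha g_x,\qquad u^+=\mathcal P[u-\beta g_u],
\end{equation}
where $\mathcal P$ projects $v$ onto the ball of radius $r_v$ and leaves $y$ unchanged.

S$^3$LDBO keeps one snapshot, which all agents refresh together. NSDBO keeps one snapshot for each dyadic time scale. The change of $\bar d$ over $2^j$ iterations is measured by a survey of accuracy
\[
\delta_j=2^{-j}/J,\qquad j=0,\dots,J-1 .
\]
If accuracy $\delta$ costs about $b/\delta$, then each of the $J$ scales costs about $Jb$ per iteration.

A \emph{scheme} consists of a hub agent $o$, a plan $P_o$ that collects $[n]$ at $o$, and, for each $j$, a $\delta_j$-survey that collects at $o$ and takes finitely many values. Algorithm \ref{alg} draws a new scheme in each epoch, which lets the hub and the load move around the network.

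\begin{algorithm}[t]
\caption{Nested-Snapshot Algorithm for DBO (NSDBO)}\label{alg}
\begin{algorithmic}[1]
\REQUIRE An integer $K\ge1$, stepsizes $\alpha,\beta$, and a finitely supported distribution on schemes.
\STATE Set $M=\min\{K,n\}$ and $w^0=0$. Mark one of the $M\lceil K/M\rceil$ iterations uniformly at random.
\FOR{each of $\lceil K/M\rceil$ epochs}
\STATE Draw a scheme. Run $P_o$ to give $g^0=\bar d(w^0)$ to $o$.
\FOR{$k=0,\dots,M-1$}
\IF{$k\ge1$}
\STATE Let $2^j$ be the largest power of two dividing $k$, and let $k'=k-2^j$.
\STATE Draw $(P,o,\omega)$ afresh from the $\delta_j$-survey.
\STATE Run $P$ backward to distribute $w^k$ and $w^{k'}$. Run it forward twice to obtain
\[
g^k=g^{k'}+\sum\nolimits_i\omega_i\big(d_i(w^k)-d_i(w^{k'})\big).
\]
\ENDIF
\STATE The hub computes $w^{k+1}$ from $w^k$ and $g^k$ by \eqref{step}.
\ENDFOR
\STATE Run $P_o$ backward to distribute $w^M$, and the marked iterate if it lies in this epoch. Set $w^0\leftarrow w^M$.
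\ENDFOR
\ENSURE The marked iterate $(\hat x,\hat y,\hat v)$, held by every agent.
\end{algorithmic}
\end{algorithm}

Links are two-way, so running a plan backward reverses its routes. To form a sum in a forward run, choose one next move toward $o$ (wait, or use a link) for each agent and round from which $o$ can be reached, and pass partial sums along these moves. Thus a message holds at most two vectors of $\R^{d+2q}$. Second derivatives enter only through matrix--vector products.

\subsection{Convergence results}

\begin{theorem}[\textbf{Admissible budgets suffice}]\label{upper}
Let Assumptions \ref{A1} and \ref{A2} hold. There are $\alpha,\beta,C_*>0$, depending only on the constants of Assumption \ref{A1}, with the following property. For every integer $K\ge1$ and every $K$-admissible budget $N>0$, there is a distribution on schemes for which Algorithm \ref{alg} has expected consumption at most $CJ^2N$ and
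\[
\E\|\nabla\Phi(\hat x)\|^2\le C_*\Delta/K
\]
on $\mathcal F(\Delta)$. Its output has no consensus error. On single-level problems, where each $F_i$ depends only on $x$, one can drop $u$ and take $C_*=4L_{F,1}$.
\end{theorem}

\begin{theorem}[\textbf{Admissible budgets are necessary}]\label{lower}
Let Assumption \ref{A2} hold, let $0<\varepsilon\le L_{F,1}\Delta/128$, and put $K=L_{F,1}\Delta/\varepsilon$. If an algorithm as in Definition \ref{algdef} reaches accuracy $\varepsilon$ within budget $N$, then $CN$ is $K$-admissible. This remains true if the algorithm has to work only on the single-level instances of $\mathcal F(\Delta)$.
\end{theorem}

Since $\Gamma_{\lambda K}\le\max\{1,\lambda\}\Gamma_K$, the two theorems combine as follows.

\begin{corollary}
Under the hypotheses of Theorem \ref{lower}, suppose that some algorithm reaches accuracy $\varepsilon$ within a budget $N>0$. Then NSDBO reaches accuracy $\varepsilon$ within budget $C'J^2N$, where $C'$ depends only on the constants of Assumption \ref{A1}.
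\end{corollary}

In particular, adapting the schedule to the data or sending whole Hessians gains at most this factor in the worst case. The next theorem identifies the index with a statistical quantity.

\begin{theorem}[\textbf{Equivalence with mean estimation}]\label{mean}
Let Assumption \ref{A2} hold and let $b>0$.
\begin{enumerate}
\item If for every $\delta\in(0,1]$ there is a $\delta$-survey with $\E c(P)\le b/\delta$, then $6b$ is a rate vector.
\item If $b$ is a rate vector, then for every $\delta\in(0,1]$ there is a $\delta$-survey with $\E c(P)\le CJb/\delta$.
\end{enumerate}
\end{theorem}

To settle a given network, it is therefore enough to exhibit surveys for the upper bound and frames for the lower bound.

\section{Network examples}\label{examples}

\subsection{Sleeping agents}

In the sleeping model \cite{sleep} on a connected graph, each round wakes an arbitrary set of agents. Awake agents may evaluate and exchange messages with their awake neighbors. Sleeping agents do nothing, and in particular do not relay. The resources are the number of rounds and the number of wake-ups of each agent.

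Call $(R,p)$ a \emph{rate pair} if $(R,p,\dots,p)$ is a rate vector. Up to $O(\log^2n)$, this means that about $R/\varepsilon$ rounds and $p/\varepsilon$ wake-ups per agent are jointly achievable as $\varepsilon\to0$. The symbol $\gtrsim$ hides universal constants.

\begin{proposition}\label{graphs}
For each graph below, the two conditions together are necessary and, with larger constants, sufficient for $(R,p)$ to be a rate pair.
\begin{center}
\begin{tabular}{lll}
\toprule
Graph & Rounds & Wake-ups\\
\midrule
Line or ring & $R\gtrsim n$ & $p\gtrsim1$\\
$\sqrt n\times\sqrt n$ grid & $R\gtrsim\sqrt n$ & $p\gtrsim n^{-1/2}$\\
Complete graph & $R\gtrsim1$ & $p\gtrsim n^{-1/2}$\\
\bottomrule
\end{tabular}
\end{center}
Moreover, suppose that a graph carries a symmetric stochastic mixing matrix $W$ whose second largest eigenvalue modulus is $\rho<1$. Then $(C\ell,C\sqrt{\ell/n})$ is a rate pair, where $\ell=\lceil2\ln n/(1-\rho)\rceil$.
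\end{proposition}

Agents of a grid can thus sleep as much as agents of a complete graph, although the grid mixes slowly.

For comparison, S$^3$LDBO wakes every agent in every round. On the grid it therefore needs $\Omega(\sqrt n/\varepsilon)$ wake-ups per agent, against $\tilde O(1+1/(\sqrt n\varepsilon))$ for NSDBO. Its shared coin also limits what it can save in computation. If the menu lets either all agents or none evaluate, then the constant frame and Theorem \ref{lower} give $\Omega(1/\varepsilon)$ evaluations per agent on every graph.

\subsection{A trade-off between time and sleep}

The \emph{pyramid} has one agent for each cell of the $s\times s$ subdivisions of the unit square, for $s=1,2,4,\dots,2^h$ with $h\ge2$. A cell is linked to its parent and to the cells of its own level that share a side with it. We refer to the $s\times s$ subdivision as level $s$.

\begin{proposition}\label{pyramid}
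On the pyramid, every rate pair satisfies $Rp\gtrsim1$, $R\gtrsim1$ and $p\gtrsim n^{-1/2}$. Conversely, $(C(s+\log n),C/s)$ is a rate pair for every level $s$.
\end{proposition}

So as $\varepsilon\to0$, either $\tilde O(1/\varepsilon)$ rounds or $\tilde O(1/(\sqrt n\varepsilon))$ wake-ups per agent can be achieved. Achieving one forces the other to exceed its optimum by a factor $\tilde\Omega(\sqrt n)$.

\subsection{Group communication}

Arrange the agents in a $\sqrt n\times\sqrt n$ array, as in \cite{moshpit}. In one round, at unit cost, the agents of one row or one column evaluate and all exchange messages. Collecting an exact average takes at least $\sqrt n$ such rounds.

\begin{proposition}\label{bus}
In this model $1\le\Gamma(1)\le C$. Hence, for fixed regularity constants and $\Delta$, the optimal number of group operations is $\tilde\Theta(1/\varepsilon)$ as $\varepsilon\to0$.
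\end{proposition}

\section{Concluding remarks}\label{conclusion}

On undirected networks with additive costs and fixed regularity constants, the budgets that suffice for DBO are determined up to $O(\log^2n)$ by the price of capturing the mean of a frame. Nested snapshots attain all of these budgets within that factor.

Several questions remain. Our schemes come from minimax and separation arguments, and we give no efficient way to compute them for a general menu. The constant $C_*$ is not optimized, and we do not know whether the logarithmic gap can be closed. Directed links and streaming stochastic oracles are not covered.

\appendices
\onecolumn
\section{Complete proofs of the complexity results}

\subsection{Notation, constants, and roadmap}

Let $u^*(x)=(y^*(x),v^*(x))$ and $L_1=L_{F,1}+r_vL_{f,2}$. By Assumption \ref{A1}, each $d_i$ is $2(L_1+L_{f,1})$-Lipschitz on $\{\|v\|\le r_v\}$. We use three standard facts, which can be found in \cite{ghadimi} and in the appendix of \cite{source}:
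\begin{itemize}
\item $y^*$ is $L_{f,1}/\sigma$-Lipschitz;
\item $v^*$ is $L_1(1+L_{f,1}/\sigma)/\sigma$-Lipschitz;
\item $\bar d(x,u^*(x))=(\nabla\Phi(x),0)$.
\end{itemize}
Hence there is $L\ge\max\{1,\sigma\}$, depending only on the constants of Assumption \ref{A1}, such that every $d_i$, the map $u^*$ and $\nabla\Phi$ are $L$-Lipschitz. Set
\begin{equation}\label{constants}
\kappa=\frac L\sigma,\qquad \Lambda=\kappa L,\qquad \beta=\frac{\sigma}{16\Lambda^2},\qquad \gamma=\frac{\beta\sigma}4,\qquad \alpha=\frac{\beta\sigma}{20\Lambda^2}.
\end{equation}
We use the Euclidean norm $|w|^2=\|x\|^2+\kappa^2\|y\|^2+\|v\|^2$ and its restriction to $u$. In this norm all the maps above are $\Lambda$-Lipschitz. Note that $\beta\le\beta\Lambda\le1/16$ and $\alpha\Lambda\le1/320$.

\paragraph{Roadmap}
For fixed prices, the index provides cheap plans that capture any given frame. We show that these plans can be made to end at a common hub, boost them to any accuracy, and convert them into surveys by the minimax theorem. A separation argument then passes from prices to budgets. For the lower bound, we turn a frame into a chain of stages, each of which forces the algorithm to collect a capturing set.

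\subsection{Some lemmas for the construction of surveys}

Fix $\theta\ge0$ and $K\ge1$, and write $\Gamma_K=\Gamma_K(\theta)$. Let $\dist(i,j)$ be the least price of a plan that contains a route from $i$ to $j$. Reversing and concatenating plans shows that $\dist$ is a pseudometric, and it is finite by Assumption \ref{A2}. If a plan of price $Q$ collects $S$ at $o'$, then $\dist(i,o')\le Q$ for all $i\in S$.

\begin{lemma}\label{hub}
There are an agent $o$ and a set $B$ of at least $n/6$ agents such that $\dist(o,i)\le10J\Gamma_K/K$ for all $i\in B$.
\end{lemma}

\begin{proof}
We grow balls as in \cite{awerbuch}. Put $r=10\Gamma_K/K$. Choose a remaining agent, and let $B_l$ be the set of remaining agents within distance $lr$ of it. Take the least $l\ge0$ with $|B_{l+1}|\le2|B_l|$; then $l\le J$. Declare $B_l$ a cluster, delete $B_{l+1}$, and repeat until no agent remains. Distinct clusters are at distance greater than $r$, and together the clusters contain at least $n/2$ agents. It suffices to show that one cluster has at least $n/6$ agents.

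Suppose not. Adding clusters one at a time until their total size reaches $n/6$, we split them into two groups $A_1$ and $A_2$, each with at least $n/6$ agents. Let $a_i=n\,e_l/(6|A_l|)$ for $i\in A_l$, with $e_1,e_2$ orthonormal, and let $a_i=0$ for all other agents. This is a frame with $\bar a=(e_1+e_2)/6$, so $\|\bar a\|>1/5$. Hence some capturing set is collected at price at most $5\Gamma_K/K$, and it has diameter at most $r$. But a set that misses $A_1$ or $A_2$ has residual at least $1/6>\|\bar a\|/2$. So the capturing set meets both groups and has diameter greater than $r$, a contradiction.
\end{proof}

Fix such $o$ and $B$.

\begin{lemma}\label{boost}
For every frame $a$ and every $\delta\in(0,1]$, some plan collects at $o$ a set $S$ with $\res_a(S)<\delta$ and has price at most
\begin{equation}\label{price}
\frac{10\Gamma_K}{K}\Big(\frac4\delta+J\big(1+2\log_2(1/\delta)\big)\Big).
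\end{equation}
Moreover, some plan collects $[n]$ at $o$ at price at most $60J^2\Gamma_KM/K$, where $M=\min\{K,n\}$.
\end{lemma}

\begin{proof}
\emph{One step.} Let $s=\|\bar a\|\in(0,1]$, and append one coordinate:
\[
a_i'=\frac17\Big(a_i,\ \frac{sn}{|B|}\mathbf 1_B(i)\Big).
\]
Then $\|a_i'\|\le\sqrt{37}/7<1$ and $\bar a'=(\bar a,s)/7$, so $\|\bar a'\|=\sqrt2s/7\ge s/5$. Hence some plan of price $Q\le5\Gamma_K/(1+Ks)$ collects, at some agent $o'$, a set $S$ with $7\res_{a'}(S)\le s/\sqrt2$. The original coordinates give $\res_a(S)\le s/\sqrt2$. The appended coordinate shows that $S$ meets $B$. Therefore $\dist(o',o)\le Q+10J\Gamma_K/K$. Appending a route from $o'$ to $o$, we collect $S$ at $o$ at price at most
\begin{equation}\label{onestep}
10\Gamma_K\Big(\frac1{1+Ks}+\frac JK\Big).
\end{equation}

\emph{Iteration.} Start with $S_0=\emptyset$, and put $s_l=\res_a(S_l)$. While $s_l\ge\delta$, project all the $a_i$ onto the orthogonal complement of $\operatorname{span}\{a_i:i\in S_l\}$. The result is a frame whose mean has norm $s_l$, and its residual on any set $S$ equals $\res_a(S_l\cup S)$. Apply one step to this frame, and add the resulting set to $S_l$ to obtain $S_{l+1}$. Then $s_{l+1}\le s_l/\sqrt2$.

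There are at most $1+2\log_2(1/\delta)$ steps. Over these steps, $\sum_l1/s_l\le\delta^{-1}/(1-2^{-1/2})\le4/\delta$. Concatenating the plans and summing \eqref{onestep} gives \eqref{price}.

For the last claim, take an orthonormal frame and $\delta=1/n$. Here $\res_a(S)=\sqrt{n-|S|}/n$, so the iteration ends with $S=[n]$. It has at most $3J$ steps. Each has $s_l\ge1/n$, and so by \eqref{onestep} costs at most $10\Gamma_K(M+J)/K\le20J\Gamma_KM/K$.
\end{proof}

\begin{lemma}\label{survey}
For every $\delta\in(0,1]$ there is a $\delta$-survey that collects at $o$, takes finitely many values, and always has price at most \eqref{price}.
\end{lemma}

\begin{proof}
The Gram matrices of frames form the compact convex set $\mathcal G=\{\Sigma\succeq0:\Sigma_{ii}\le1\text{ for all }i\}$. On a frame with Gram matrix $\Sigma$, the squared error of the weights $\omega$ is
\[
\mathrm{err}(\omega,\Sigma)=(\omega-\mathbf 1/n)^\top\Sigma\,(\omega-\mathbf 1/n),
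\]
which is linear in $\Sigma$. Call $\omega$ cheap if its support can be collected at $o$ at price at most \eqref{price}. By Lemma \ref{boost}, the relatively open sets $\{\Sigma:\mathrm{err}(\omega,\Sigma)<\delta^2\}$, with $\omega$ cheap, cover $\mathcal G$. Choose a finite subcover $\omega^1,\dots,\omega^r$. By the minimax theorem for a bilinear function on a simplex and a compact convex set,
\[
\min_{\pi}\max_{\Sigma\in\mathcal G}\sum_l\pi_l\,\mathrm{err}(\omega^l,\Sigma)=\max_{\Sigma\in\mathcal G}\min_l\mathrm{err}(\omega^l,\Sigma)\le\delta^2 .
\]
A minimizing probability vector $\pi$ defines the survey.
\end{proof}

\begin{lemma}\label{separation}
Let $\mathcal C\subseteq\R^m$ be convex and let $z>0$. Suppose that for every $\theta\ge0$ some $c\in\mathcal C$ has $\ip{\theta}{c}\le\ip{\theta}{z}$. Then some $c\in\mathcal C$ satisfies $c\le2z$.
\end{lemma}

\begin{proof}
Otherwise $2z$ lies outside the convex set $\mathcal C+\R^m_+$. Then some $\theta\ne0$ satisfies $\ip{\theta}{c}\ge2\ip{\theta}{z}$ on that set. The set is closed upward, so $\theta\ge0$ and $\ip{\theta}{z}>0$. This contradicts the hypothesis.
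\end{proof}

\subsection{A lemma for the tracking error of Algorithm \ref{alg}}

\begin{lemma}\label{tracking}
In each epoch, the errors $\xi^k=g^k-\bar d(w^k)$ satisfy
\[
\sum_{k=0}^{M-1}\E|\xi^k|^2\le\Lambda^2\sum_{k=0}^{M-1}\E|w^{k+1}-w^k|^2 .
\]
\end{lemma}

\begin{proof}
For $1\le k<M$, let $j$ and $k'$ be as in the algorithm, and put $\eta^k=\xi^k-\xi^{k'}$. Note that $j\le J-1$. The vector $\eta^k$ is the error of the survey on the vectors $d_i(w^k)-d_i(w^{k'})$. These have norm at most $\Lambda|w^k-w^{k'}|$ and are determined before the survey is drawn. Hence
\[
\E|\eta^k|^2\le\delta_j^2\Lambda^2\,\E|w^k-w^{k'}|^2\le2^j\delta_j^2\Lambda^2\sum_{l=k'}^{k-1}\E|w^{l+1}-w^l|^2 .
\]
Passing from $k$ to $k'$ deletes the lowest nonzero binary digit, and $\xi^0=0$. So each $\xi^t$ is a sum of at most $J$ terms $\eta^k$. A given $\eta^k$ occurs only for $k\le t<k+2^j$. For fixed $j$, the intervals $[k',k)$ are disjoint. By the Cauchy--Schwarz inequality,
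\[
\sum_t\E|\xi^t|^2\le J\sum_{j=0}^{J-1}4^j\delta_j^2\,\Lambda^2\sum_l\E|w^{l+1}-w^l|^2 .
\]
Finally, $J\sum_j4^j\delta_j^2=1$.
\end{proof}

\subsection{Proof of Theorem \ref{upper}}

\begin{proof}
\emph{Consumption.} Fix $\theta\ge0$. Lemmas \ref{boost} and \ref{survey} provide a scheme. In an epoch, $P_o$ is run twice. The $\delta_j$-survey is drawn at most $M/2^j$ times, and each draw is run three times. So the price of an epoch is at most
\[
\frac{M\Gamma_K(\theta)}K\Big(120J^2+30\sum_{j=0}^{J-1}2^{-j}\big(4\cdot2^jJ+J(1+2j+2\log_2J)\big)\Big)\le CJ^2\frac MK\ip{\theta}{N}.
\]
The expected consumption of an epoch does not depend on the instance. Apply Lemma \ref{separation} to the convex hull of the expected consumption vectors of all schemes. It gives a finitely supported distribution on schemes whose expected consumption per epoch is at most $2CJ^2(M/K)N$. There are at most $2K/M$ epochs, which proves the bound on consumption.

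\emph{Stationarity.} Number the iterations of all epochs consecutively, and put $e^k=u^k-u^*(x^k)$. Let $S_\Phi$, $S_g$, $S_e$ and $S_\xi$ be the sums over all iterations of
\[
\E\|\nabla\Phi(x^k)\|^2,\qquad\E\|g_x^k\|^2,\qquad\E|e^k|^2,\qquad\E|\xi^k|^2,
\]
respectively. They are finite because all random choices have finite support.

Since $\alpha\Lambda\le1/2$, the descent lemma gives
\[
\Phi(x^{k+1})\le\Phi(x^k)-\frac\alpha2\|\nabla\Phi(x^k)\|^2-\frac\alpha4\|g_x^k\|^2+\frac\alpha2\|g_x^k-\nabla\Phi(x^k)\|^2 .
\]
Also $\|g_x^k-\nabla\Phi(x^k)\|\le|\xi^k|+\Lambda|e^k|$. Summing,
\begin{equation}\label{descent}
S_\Phi+\tfrac12S_g\le2\Delta/\alpha+2S_\xi+2\Lambda^2S_e .
\end{equation}

Next let $e=(e_y,e_v)=u-u^*(x)$. The $v$-block of $\bar d(w)$ equals $\nabla^2_{22}f(x,y)e_v+\bar d_v(x,y,v^*(x))$, and the last term has norm at most $L\|e_y\|$. By strong convexity, the inner product of $\bar d_u(w)$ and $e$ associated with $|\cdot|$ is at least
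\[
\kappa^2\sigma\|e_y\|^2+\sigma\|e_v\|^2-L\|e_y\|\|e_v\|\ge\tfrac\sigma2|e|^2 .
\]
As $|\bar d_u(w)|\le\Lambda|e|$, we obtain
\[
|e-\beta\bar d_u(w)|^2\le(1-\beta\sigma+\beta^2\Lambda^2)|e|^2\le(1-\gamma)^2|e|^2 .
\]
The projection $\mathcal P$ is nonexpansive in $|\cdot|$ and fixes $u^*(x^k)$. Therefore
\[
|e^{k+1}|\le(1-\gamma)|e^k|+\beta|\xi^k|+\alpha\Lambda\|g_x^k\| .
\]
By convexity of the square, $|e^{k+1}|^2\le(1-\gamma)|e^k|^2+\frac2\gamma\big(\beta^2|\xi^k|^2+\alpha^2\Lambda^2\|g_x^k\|^2\big)$. Summing and inserting \eqref{constants},
\begin{equation}\label{inner}
\Lambda^2S_e\le\frac{\Lambda^2|e^0|^2}\gamma+\frac{32\Lambda^2}{\sigma^2}S_\xi+0.08\,S_g .
\end{equation}

Finally, $|w^{k+1}-w^k|^2\le\alpha^2\|g_x^k\|^2+2\beta^2\Lambda^2|e^k|^2+2\beta^2|\xi^k|^2$. Lemma \ref{tracking} and $2\beta^2\Lambda^2\le1/2$ give
\begin{equation}\label{noise}
S_\xi\le2\alpha^2\Lambda^2S_g+4\beta^2\Lambda^4S_e=2\alpha^2\Lambda^2S_g+\frac{\sigma^2}{64}S_e .
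\end{equation}
Insert \eqref{noise} into \eqref{inner}. Since $64\alpha^2\Lambda^4/\sigma^2=0.16\beta^2\le0.001$, we get
\[
\Lambda^2S_e\le2\Lambda^2|e^0|^2/\gamma+0.162\,S_g .
\]
Using \eqref{noise} once more,
\[
2S_\xi+2\Lambda^2S_e\le0.01\,S_g+3\Lambda^2S_e\le6\Lambda^2|e^0|^2/\gamma+\tfrac12S_g .
\]
Together with \eqref{descent} and $|e^0|^2\le\kappa^2\Delta$, this gives $S_\Phi\le C_*\Delta$ with $C_*=2/\alpha+6\Lambda^2\kappa^2/\gamma$. The output is uniform among at least $K$ iterates, which proves the claim.

In the single-level case, take $d_i=\nabla F_i$ and $\alpha=1/(2L_{F,1})$. Lemma \ref{tracking} then holds with $L_{F,1}$ in place of $\Lambda$ and gives $S_\xi\le S_g/4$. The descent lemma gives $S_\Phi+S_g/2\le4L_{F,1}\Delta+S_\xi$. Hence $S_\Phi\le4L_{F,1}\Delta$.
\end{proof}

\subsection{Some lemmas for the lower bound}

Fix a frame $a$ with $s=\|\bar a\|>0$. Only its Gram matrix matters, so we may assume that $a_i\in\R^n$. Let $T\ge1$ and $D>n$. Let $U_1,\dots,U_T$ be independent, uniformly random linear isometries from $\R^n$ into $\R^D$, and put
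\[
a_{t,i}=U_ta_i/s,\qquad\bar a_t=\frac1n\sum_ia_{t,i}.
\]
Then $\|a_{t,i}\|\le1/s$ and $\|\bar a_t\|=1$.

Fix smooth nonincreasing functions $\chi,\varphi:\R\to[0,1]$. We require $\chi=1$ on $(-\infty,1/8]$ and $\chi=0$ on $[1/4,\infty)$. We require $\varphi=1$ on $(-\infty,2]$ and $\varphi=0$ on $[3,\infty)$. For $x=(x_1,\dots,x_T)\in(\R^D)^T$, define
\[
G_0=1,\qquad G_t(x)=\chi(\|x_t-\bar a_t\|),\qquad\psi(z;g)=\varphi(\|z\|)\big(8+\ip{g}{z}-\tfrac12\|z\|^2\big),
\]
and
\begin{equation}\label{hard}
h_i(x)=\sum_{t=1}^T\Big[\tfrac12(\|x_t\|-1)_+^2-G_{t-1}(x)\,\psi(x_t;a_{t,i})\Big].
\end{equation}
Since $\psi$ is affine in $g$, the average $h=\frac1n\sum_ih_i$ is given by \eqref{hard} with $\bar a_t$ in place of $a_{t,i}$.

\begin{lemma}\label{geometry}
There is a universal constant $c_0$ such that:
\begin{enumerate}
\item each $\nabla h_i$ is $c_0/s$-Lipschitz;
\item $h(0)-\inf h\le9T$;
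\item $\|\nabla h(x)\|\ge1/8$ whenever $\|x_T-\bar a_T\|>1/8$.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) The radial functions $\chi(\|\cdot\|)$ and $\varphi(\|\cdot\|)$ are constant near the origin. Their derivatives of order at most two are therefore bounded in operator norm, independently of $D$. The function $\psi(\cdot;a_{t,i})$ vanishes outside the ball of radius $3$, so it and its first two derivatives are bounded by $C/s$. The Hessian of $\sum_tG_{t-1}\psi(x_t;a_{t,i})$ is thus block tridiagonal with blocks of norm at most $C/s$, and its norm is at most $3C/s$. The term $\frac12(\|x_t\|-1)_+^2$ is half the squared distance to the unit ball and has a $1$-Lipschitz gradient.

(2) For $\|z\|\le3$, the factor $8+\ip{\bar a_t}{z}-\frac12\|z\|^2$ lies in $[0,9]$. So $0\le\psi(\cdot;\bar a_t)\le9$, which gives $h(0)\le0$ and $h\ge-9T$.

(3) Let $t$ be the first index with $\|x_t-\bar a_t\|>1/8$. Then $G_{t-1}(x)=1$. Write $z=x_t$ and $e=z-\bar a_t$, and note that $\ip{z}{e}\ge\|z\|(\|z\|-1)$. Three terms of $h$ depend on $x_t$. We differentiate each along $e$.
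\begin{itemize}
\item The term $\frac12(\|z\|-1)_+^2$ contributes at least $(\|z\|-1)_+^2$.
\item The term $-\psi(z;\bar a_t)$ contributes $\varphi(\|z\|)\|e\|^2$ plus a term containing $\varphi'$. The latter is nonnegative, because $\varphi'\le0$ is supported on $[2,3]$, where $\ip{z}{e}\ge0$ and the factor in (2) is nonnegative.
\item For $t<T$, the term $-G_t\,\psi(x_{t+1};\bar a_{t+1})$ contributes $-\chi'(\|e\|)\|e\|\,\psi(x_{t+1};\bar a_{t+1})\ge0$.
\end{itemize}
If $\|z\|\le2$, the sum is at least $\|e\|^2\ge\|e\|/8$. If $\|z\|>2$, it is at least $(\|z\|-1)^2\ge(\|z\|+1)/3\ge\|e\|/3$. In both cases $\|\nabla h(x)\|\ge1/8$.
\end{proof}

We also need a variant with $T=1$ and no gates:
\begin{equation}\label{quadratic}
h_i(x)=\tfrac12\|x\|^2-\ip{a_{1,i}}{x}.
\end{equation}
Here each $\nabla h_i$ is $1$-Lipschitz and $h(0)-\inf h=1/2$. Property (3) holds because $\nabla h(x)=x-\bar a_1$.

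For either variant and for $\mu,\lambda>0$, consider the instance
\begin{equation}\label{instance}
F_i(x,y)=\mu\,h_i(x/\lambda),\qquad f_i(x,y)=\tfrac\sigma2\|y\|^2 .
\end{equation}
It has $y^*=v^*=0$ and $\Phi(x)=\mu h(x/\lambda)$.

\begin{lemma}\label{information}
Fix an algorithm as in Definition \ref{algdef}, and run it on \eqref{instance}. If $D$ is large enough, the following implication holds with probability at least $3/4$ over the seed and $U_1,\dots,U_T$. If $\|\hat x_T/\lambda-\bar a_T\|\le1/8$, then the executed plan has price at least $TQ_\theta(a)$ for every $\theta\ge0$.
\end{lemma}

\begin{proof}
We rescale all queries by $1/\lambda$ and condition on the seed.

\emph{Step 1: bookkeeping.} Fix a schedule. For each agent $i$ and each stage $t\in[T]$, we maintain a set $S_t^i\subseteq[n]$, initially empty. Stage $0$ is \emph{solved} at every agent from the start. Each round updates the sets in the following order.
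\begin{enumerate}
\item If agent $i$ may evaluate, it adds $i$ to $S_t^i$ for every $t$ such that stage $t-1$ is solved at $i$.
\item Simultaneously, each agent adds to each of its sets the corresponding sets of the agents linked to it.
\item If $S_t^i$ captures $a$, then stage $t$ becomes solved at $i$, and $S_t^i$ is replaced by $[n]$.
\end{enumerate}
These sets depend only on the schedule and on $a$.

\emph{Step 2: a simulated run.} Run the algorithm with the fixed schedule, but alter the replies. Agent $i$ is answered using $h_i$ with the gate $G_t$ replaced by $0$ for every stage $t$ that is unsolved at $i$. This altered function involves $\bar a_t$ only if stage $t$ is solved at $i$. It involves $a_{t,i}$ only if stage $t-1$ is solved at $i$. By induction over rounds, everything that agent $i$ has received is a function of
\begin{equation}\label{known}
\{a_{t,j}:t\in[T],\ j\in S_t^i\}.
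\end{equation}

Consider a query or output $x$ of agent $i$ in this run, and a stage $t$ that is unsolved at $i$ at that time. Condition on \eqref{known}, which fixes $x$. Since $S_t^i$ does not capture $a$, we can write $\bar a_t=z+\tau e$. Here $z$ is fixed, $\tau=\res_a(S_t^i)/s>1/2$, and $e$ is uniform on the unit sphere of a fixed subspace of dimension at least $D-n$.

If $\|x_t-\bar a_t\|\le1/4$, then $\ip{e}{x_t-z}\ge\tau-1/4$ and $\|x_t-z\|\le\tau+1/4$. So $e$ has inner product at least $1/3$ with a fixed unit vector. On the unit sphere of $\R^k$, the cap where a given coordinate is at least $r\ge0$ has measure at most $\exp(-kr^2/2)$ \cite[Lemma 2.2]{ball}. Hence
\[
\Pr\big(\|x_t-\bar a_t\|\le1/4\big)\le\exp(-(D-n)/18).
\]

The number of schedules is finite and does not depend on $D$. The same holds for the numbers of queries and stages. By a union bound, for large $D$ the following event has probability at least $3/4$: in the simulated run of \emph{every} schedule, every query and output $x$ satisfies $\|x_t-\bar a_t\|>1/4$ for all stages $t$ unsolved at the acting agent.

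\emph{Step 3: the real run.} Work on this event, and take the schedule that the algorithm actually selects. At each query of its simulated run, every gate that was replaced by $0$ vanishes in a neighborhood of the query. So the altered reply equals the true reply. By induction over rounds, the real and simulated runs coincide. If $\|\hat x_T/\lambda-\bar a_T\|\le1/8$, then stage $T$ must be solved at the output agent.

\emph{Step 4: counting.} Let $\tau_t$ be the first round at whose end stage $t$ is solved at some agent, and let $\tau_0=0$. All sets $S_t^i$ are empty through round $\tau_{t-1}$, and the empty set does not capture $a$. Hence $\tau_0<\tau_1<\dots<\tau_T$.

Consider a set $S_t^i$ that captures $a$ in round $\tau_t$, just before it is replaced by $[n]$. No set of stage $t$ was replaced in an earlier round. So each member of $S_t^i$ was allowed to evaluate in some round after $\tau_{t-1}$, and has a route to $i$ starting in that round or later. Thus the rounds $\tau_{t-1}+1,\dots,\tau_t$ form a plan that collects a capturing set at $i$. Its price is at least $Q_\theta(a)$. These $T$ blocks of rounds are disjoint, which proves the lemma.
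\end{proof}

\subsection{Proof of Theorem \ref{lower}}

\begin{proof}
Fix $\theta\ge0$ and a frame $a$. If $\bar a=0$, then $Q_\theta(a)=0$. So assume that $s=\|\bar a\|>0$, and put $C_0=2304\,c_0$. We choose the instance according to the size of $Ks$.

If $Ks\ge C_0$, use \eqref{hard} with
\[
T=\lfloor Ks/C_0\rfloor,\qquad\mu=\frac{256\,c_0\varepsilon}{sL_{F,1}},\qquad\lambda=\frac\mu{16\sqrt\varepsilon}.
\]
By Lemma \ref{geometry}, each $\nabla F_i$ has Lipschitz constant $\mu c_0/(s\lambda^2)=L_{F,1}$, and $\Phi(0)-\inf\Phi\le9T\mu\le\Delta$.

If $Ks<C_0$, use \eqref{quadratic} with $T=1$, $\mu=256\varepsilon/L_{F,1}$ and $\lambda=\mu/(16\sqrt\varepsilon)$. The Lipschitz constant is again $L_{F,1}$, and the gap is $128\varepsilon/L_{F,1}\le\Delta$.

In both cases \eqref{instance} is a single-level instance in $\mathcal F(\Delta)$, and $1+Ks\le(1+2C_0)T$. Moreover, $\|\nabla\Phi(x)\|^2\ge(\mu/(8\lambda))^2=4\varepsilon$ unless $\|x_T/\lambda-\bar a_T\|\le1/8$. By Markov's inequality, the output satisfies this last inequality with probability at least $3/4$. By Lemma \ref{information}, the executed plan then has price at least $TQ_\theta(a)$ with probability at least $1/2$.

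The expected price is at most $\ip{\theta}{N}$ on every instance, and hence also on average over $U_1,\dots,U_T$. Therefore
\[
(1+K\|\bar a\|)\,Q_\theta(a)\le2(1+2C_0)\ip{\theta}{N}.
\]
Taking the supremum over frames completes the proof.
\end{proof}

\subsection{Proof of Theorem \ref{mean}}

\begin{proof}
(1) Given a frame with $\bar a\ne0$, take the survey with $\delta=\|\bar a\|/4$. By Markov's inequality, the support of $\omega$ captures $a$ with probability at least $3/4$. Hence $\frac34Q_\theta(a)\le4\ip{\theta}{b}/\|\bar a\|$, and so $\Gamma(\theta)\le6\ip{\theta}{b}$.

(2) Choose $K\ge1$ with $c(P_{\rm all})\le Kb$. Then $\Gamma_K(\theta)\le2K\ip{\theta}{b}$ for all $\theta\ge0$. Since $1+2\log_2(1/\delta)\le3/\delta$, Lemma \ref{survey} gives, for each $\theta$, a $\delta$-survey of price at most $CJ\ip{\theta}{b}/\delta$. A mixture of $\delta$-surveys is a $\delta$-survey, so their expected consumption vectors form a convex set. Apply Lemma \ref{separation}.
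\end{proof}

\subsection{Proofs of Propositions \ref{graphs}--\ref{bus}}

We use the following estimator, a randomized form of the Boolean sum from blending interpolation \cite{gordon}.

\begin{lemma}\label{cross}
Let $(z_{ij})$ be an $s\times s$ array of vectors with mean $\bar z$. Let $\pi$ and $\pi'$ be the empirical distributions of $k$ rows and $k$ columns, all drawn independently and uniformly. Put
\[
\omega_{ij}=\pi_i/s+\pi_j'/s-\pi_i\pi_j'.
\]
Then $\omega$ is supported on the drawn rows and columns, and
\[
\E\Big\|\sum_{i,j}\omega_{ij}z_{ij}-\bar z\Big\|^2\le\frac1{k^2}\cdot\frac1{s^2}\sum_{i,j}\|z_{ij}\|^2 .
\]
\end{lemma}

\begin{proof}
The claim on the support is clear. We have $\omega_{ij}-1/s^2=-(\pi_i-1/s)(\pi_j'-1/s)$. The vectors $\pi-\mathbf 1/s$ and $\pi'-\mathbf 1/s$ are independent, and each has second-moment matrix at most $I/(ks)$ in the semidefinite order. Their tensor product therefore has second-moment matrix at most $I/(ks)^2$.
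\end{proof}

In the sleeping model, a set that induces a connected subgraph of radius $r$ can be collected in $\max\{r,1\}$ rounds, with each member awake at most twice. To do so, wake two consecutive layers of a breadth-first tree at a time, moving toward the root. In the upper bounds below we describe such sets and then apply Theorem \ref{mean}(1).

\begin{proof}[Proof of Proposition \ref{graphs}]
\emph{Necessity.} On any graph, the frame whose vectors all equal one unit vector needs at least one round, so $R\ge1$. An orthonormal frame has $\|\bar a\|=n^{-1/2}$, and each capturing set has at least $3n/4$ members. Pricing every wake-up at $1$ gives $np\ge\frac34\sqrt n$.

Now take two sets of equal size $\gtrsim n$ at graph distance $r$. Put $a_i=e_1$ on the first, $a_i=e_2$ on the second, and $a_i=0$ elsewhere. Then $\|\bar a\|\gtrsim1$, and every capturing set meets both sets. A plan that collects it contains a route with at least $r/2$ links. It therefore uses at least $r/2$ rounds and $r/2$ wake-ups, so $R\gtrsim r$ and $np\gtrsim r$. We can take $r\gtrsim n$ on the line and the ring, and $r\gtrsim\sqrt n$ on the grid.

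\emph{Sufficiency.} On the line or the ring, collect all agents and use uniform weights.

On the grid, apply Lemma \ref{cross} with $k=\lceil1/\delta\rceil$. The drawn rows and columns form a connected set of radius $O(\sqrt n)$. Each agent belongs to it with probability at most $2k/\sqrt n$.

On the complete graph, average $k=\lceil\delta^{-2}\rceil$ independent uniform agents in one round. Each agent is awake with probability at most $\min\{1,k/n\}\le\sqrt{k/n}$.

For the last claim, start $k=\lceil2\delta^{-2}\rceil$ independent $W$-walks of length $\ell$ from a uniformly random root $o$. Since $\rho^\ell\le n^{-2}$, every entry of $W^\ell$ is at least $1/(2n)$. Give each endpoint $j$ the weight $1/(kn(W^\ell)_{oj})$. Conditionally on $o$, this estimator is unbiased, and its mean squared error on any frame is at most $2/k$. The union of the walks has radius at most $\ell$. Every position of every walk is uniformly distributed. So each agent lies in the union with probability at most $\min\{1,k(\ell+1)/n\}\le C\sqrt{\ell/n}/\delta$.
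\end{proof}

\begin{proof}[Proof of Proposition \ref{pyramid}]
\emph{Necessity.} The bounds on $R$ and on $p$ separately were proved above for all graphs. Put $a_i=e_1$ on the left quarter of the finest level, $a_i=e_2$ on its right quarter, and $a_i=0$ elsewhere. Each quarter has at least $3n/16$ agents, so $\|\bar a\|\ge1/4$. Place each agent at the center of its cell. A plan that collects a capturing set contains a route with horizontal displacement at least $1/4$.

Fix a real number $t>0$. Price each round at $1/t$. Price a wake-up on level $s$ at $1/s$ if $s\le t$, and at $0$ otherwise. A link whose coarser endpoint is on level $s$ has horizontal displacement at most $1/s$. This is at most the price of any round that uses the link. Hence $Q_\theta(a)\ge1/4$. Level $s$ has $s^2$ agents, so every rate pair satisfies
\[
\frac1{16}\le\frac Rt+p\sum_{\text{levels }s\le t}s\le\frac Rt+2pt .
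\]
Minimizing over $t$ gives $Rp\ge2^{-11}$.

\emph{Sufficiency.} Fix a level $s$. For each cell $z$ of this level, form a cluster from $z$, its descendants, and those ancestors whose top-left descendant on level $s$ is $z$. The clusters partition the agents, and each is connected with radius $O(\log n)$.

A cluster has at most $n/s^2+l$ members, where $l$ is its number of ancestors. The fraction of clusters with at least $l$ ancestors is at most $4^{-l}$. Hence the mean squared cluster size is at most $Cn^2/s^4$.

Given a frame, assign to each cell $s^2/n$ times the sum of the $a_i$ over its cluster. This array has mean $\bar a$ and mean squared norm at most $C$. Lemma \ref{cross} with $k=\lceil C/\delta\rceil$ gives the weights of a $\delta$-survey. The drawn rows and columns, together with their clusters, form a connected set of radius $O(s+\log n)$. Each agent belongs to it with probability at most $2k/s$.
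\end{proof}

\begin{proof}[Proof of Proposition \ref{bus}]
The constant frame gives $\Gamma(1)\ge1$. For the upper bound, apply Lemma \ref{cross} with $k=\lceil1/\delta\rceil$. Activate the drawn rows, then the drawn columns, and then the first drawn row again. These $2k+1\le5/\delta$ rounds collect the support of $\omega$ at any agent of that row. Theorem \ref{mean}(1) gives $\Gamma(1)\le30$. The last claim follows from Theorems \ref{upper} and \ref{lower}.
\end{proof}

\end{document}
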